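# Lower Bounds on Linear Relaxations for the Structural Analysis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix, Mahjoub and Martin solve the structural analysis problem for conditional differential-algebraic systems with matching, close matching and $k$-multiple matching inequalities. We determine which of these classes can be implied by a small linear program with additional variables. The first two always can, but the third cannot. In covering form, a $k$-multiple matching inequality has right-hand side $k$, and the matching inequalities imply it with right-hand side $1$. We give a system with $N^2$ conditional equations on which, for fixed $k\ge2$ and $0<\varepsilon\le1$, every linear relaxation that reaches $1+\varepsilon$ for all these inequalities has size $2^{\Omega(N)}$. The threshold and the order of the exponent are best possible. We also consider the problem of finding a cheapest singular state of this system. Every cost-independent linear relaxation of polynomial size has integrality gap $\Omega(N/\log^2N)$, whereas the matching inequalities give gap at most $N$. All the bounds are unconditional.

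**Keywords:** Structural analysis, bipartite matching, polytope, extended formulation, pitch, integrality gap.

## 1 Introduction

Before a differential-algebraic system is integrated, one usually checks that the bipartite graph joining its equations to their variables has a perfect matching [15]. A system that fails this test is *structurally singular*. If some equations switch between two forms according to independent conditions, then each assignment of the conditions, or *state*, has its own graph. The *structural analysis problem* (SAP) asks whether some state is singular. It is NP-complete [13].

Lacroix, Mahjoub and Martin [12] study a formulation of the SAP with one inequality for each perfect matching. They strengthen it with *close matching* and *$k$-multiple matching* inequalities. Their Branch-and-Cut algorithm separates the matching inequalities exactly, but uses heuristics for the close and the 2-multiple matching inequalities. One may hope to replace these heuristics by a single small linear program, with additional variables, that implies all the inequalities.

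We show that this can be done for the close matching inequalities and cannot be done, even approximately, for the $k$-multiple matching inequalities. On an explicit system with $N^2$ conditional equations, and for fixed $k\ge2$, any constant improvement on what the matching inequalities guarantee for this class requires size $2^{\Omega(N)}$ (Theorem 1). A second bound applies to values of $k$ as large as a constant times $N/\log N$ (Theorem 2). It shows that, on this system, the matching inequalities have the smallest integrality gap of all polynomial-size linear relaxations, up to a factor $O(\log^2N)$.

The 2-multiple matching inequalities are set covering inequalities of pitch two. Bienstock and Zuckerberg [4, 5] proved that, for explicitly given set covering problems, polynomial-size relaxations imply all the valid inequalities of bounded pitch. They also approximate any fixed Chvátal–Gomory closure within $1+\varepsilon$. Fiorini, Huynh and Weltge [11] extended this to sets defined by small monotone formulas; see [10] for packing problems. Corollary 2 shows that these theorems do not extend to covering problems whose linear relaxation merely has a small extended formulation.

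The closest lower bounds that we know are those of Rothvoss [18] and of Braun and Pokutta [7] for the nonbipartite matching polytope. There the hard inequalities already have pitch one, and the polytope can be approximated within $1+\varepsilon$ in polynomial size. In our example pitch one is easy, pitch two is hard, and no fixed factor below 2 can be attained. For the related flow interdiction problem, large gaps are known for particular relaxations [1], and the problem is known to be hard to approximate if the densest subgraph problem is [9].

Our proofs start from Yannakakis' factorization [19]. The idea of hiding a piece of a graph among many similar pieces comes from [17, 18]. We use it in the entropy form developed in [3, 7, 8]. The new ingredients are the graphs to which it is applied, an eigenvalue inequality for the slacks (Lemma 3), and the two-scale argument of Section 5.

Section 2 recalls the model and gives the small formulations. Section 3 introduces the example and proves three lemmas. Sections 4 and 5 contain the lower bounds for fixed and for large $k$. Section 6 discusses their scope.

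## 2 Formulations

We use the notation of [12]. Let $G=(U\cup V,E)$ be the graph of a conditional system, where $U$ is the set of equations and $V$ the set of variables. Let $U_c\subseteq U$ be the set of conditional equations. For $u\in U_c$, the sets $E_u^t$ and $E_u^f$ consist of the edges at $u$ that are present only when its condition is true, respectively false. Let $\mathcal E=\{E_u^t,E_u^f:u\in U_c\}$. For $\mathcal F\subseteq\mathcal E$, the graph $H_{\mathcal F}$ consists of the edges that are always present and those in the members of $\mathcal F$.

A family $\mathcal F$ is a *solution* if it contains at most one of $E_u^t,E_u^f$ for each $u$ and $H_{\mathcal F}$ has no perfect matching. Let $P(G)$ be the convex hull of the incidence vectors $x$ of the solutions. We write $y_F=1-x_F$ and $y(\mathcal F)=\sum_{F\in\mathcal F}y_F$. For a perfect matching $M$ of $G$, let $F_M$ be the family of members of $\mathcal E$ that meet $M$. The basic relaxation $Q_0$ is given by

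$$x\ge0,\qquad x_{E_u^t}+x_{E_u^f}\le1\qquad\text{for all }u\in U_c,\tag{1}$$

$$y(F_M)\ge1\qquad\text{for all perfect matchings }M.\tag{2}$$

Two further classes are shown to be valid in [12]. A *close matching inequality* has the form

$$y(F_M)\ge1+x_{\bar F},\tag{3}$$

where $\{F,\bar F\}=\{E_u^t,E_u^f\}$ for some $u$, $F\in F_M$, and some perfect matching $\hat M$ satisfies $F_{\hat M}\subseteq(F_M\setminus\{F\})\cup\{\bar F\}$.

Now let $\theta'\subseteq\theta\subseteq\mathcal E$, where $\theta$ contains at most one of $E_u^t,E_u^f$ for each $u$ and $|\theta'|\ge k-1$. Suppose that $H_\theta$ keeps a perfect matching whenever $k-1$ members of $\theta'$ are deleted. The corresponding *$k$-multiple matching inequality* is

$$y(\theta')+k\,y(\theta\setminus\theta')\ge k.\tag{4}$$

Since $H_\theta$ has a perfect matching, the left-hand side of (4) is at least $1$ on $Q_0$.

A *relaxation* is any polyhedron that contains $P(G)$. The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Equations and additional variables are not counted.

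**Proposition 1.** *The relaxation $Q_0$ has size $O(|E|+|U|)$. There is a relaxation of size $O(|U_c|(|E|+|U|))$ that satisfies (1), (2) and all the inequalities (3).*

*Proof.* Give weight $y_F$ to each edge of $F\in\mathcal E$, and weight $0$ to the other edges. A perfect matching $M$ meets each $F$ at most once, so its weight is $y(F_M)$. By duality for bipartite matching, (2) holds if and only if there are node potentials $\varphi$ of sum at least $1$ such that $\varphi_u+\varphi_v$ is at most the weight of $uv$ for every edge. This proves the first statement.

For $u\in U_c$, let $Q^u$ be the convex hull of the three faces of $Q_0$ on which $(x_{E_u^t},x_{E_u^f})$ equals $(0,0)$, $(1,0)$ or $(0,1)$. It contains $P(G)$ and has size $O(|E|+|U|)$ by Balas' theorem on unions of polytopes [2].

Consider an inequality (3) associated with $u$. On the faces with $x_{\bar F}=0$, it is inequality (2) for $M$. On the remaining face we have $y_F=1$ and $y_{\bar F}=0$, so it follows from inequality (2) for $\hat M$. Hence $\bigcap_uQ^u$ is the required relaxation. □

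## 3 A hard system and its associated polytope

For $N\ge2$, consider the following system in the variables $v_0$, $v_j$ and $v_{ij}$, where $i,j\in[N]=\{1,\dots,N\}$:

$$\begin{array}{ll}
eq_0:&\dot v_0=1,\\
eq_i:&\dot v_{i1}+\dots+\dot v_{iN}=1,\\
eq_{ij}:&\text{if }c_{ij}\text{ then }\dot v_{ij}=\dot v_j\text{ else }\dot v_{ij}=\dot v_0.
\end{array}$$

Let $P_N$ be its polytope. The true edge set $E^t_{ij}$ consists of the edge joining $eq_{ij}$ to $v_j$. We write $y_{ij}$ for $y_{E^t_{ij}}$.

A perfect matching must match $eq_0$ to $v_0$, and each $eq_i$ to some $v_{i\sigma(i)}$. It must then match $eq_{i\sigma(i)}$ to $v_{\sigma(i)}$, so $\sigma$ is a permutation. Conversely, every permutation gives a perfect matching, in which the other equations $eq_{ij}$ are matched to $v_{ij}$. Thus $H_{\mathcal F}$ has a perfect matching if and only if $\{ij:E^t_{ij}\in\mathcal F\}$ contains a perfect matching of $K_{N,N}$.

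For a relaxation $Q$ of $P_N$, let $\tau_k(Q)$ be the infimum of the left-hand side of (4), taken over all $x\in Q$ and all $k$-multiple matching inequalities that involve only true edge sets. We have $\tau_k(Q_0)\ge1$. If $Q$ satisfies all the $k$-multiple matching inequalities, then $\tau_k(Q)\ge k$.

In the rest of this section we fix integers $k,r\ge2$, a relaxation $Q$ of size less than $r$, and a number $\tau$ with $0\le\tau\le\tau_k(Q)$.

### 3.1 Tests and colourings

A *piece* of *order* $d$ is a set of $d$ left nodes and $d$ right nodes of $K_{N,N}$. A *test* on a piece gives its edges weights in $\{0,1,k\}$. Edges of weight $1$ are *light* and edges of weight $k$ are *heavy*. We require that the edges of positive weight contain a perfect matching of the piece after the deletion of any set of at most $k-1$ light edges. A union of tests on disjoint pieces is again a test.

A *colouring* $\chi$ makes each node of a piece red or blue. Its *surplus* is the number of red left nodes minus the number of red right nodes. An edge is *cut* if its left end is red and its right end is blue. The *cost* $w(\chi)$ is the total weight of the cut edges in the test $w$. Surplus and cost are additive over disjoint unions.

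Let $w$ be a test on all of $K_{N,N}$ with at least $k-1$ light edges. Then $\sum w_{ij}y_{ij}\ge k$ is a $k$-multiple matching inequality, so $\sum w_{ij}y_{ij}\ge\tau$ is valid for $Q$. Let $\chi$ be a colouring of $K_{N,N}$ of surplus $1$. By Hall's condition, the state in which $c_{ij}$ is false exactly on the cut edges is singular. At this state, $\sum w_{ij}y_{ij}=w(\chi)$. As in [19], it follows that there are nonnegative functions $f_\rho,g_\rho$ such that, for all these $w$ and $\chi$,

$$w(\chi)-\tau=\sum_{\rho=1}^rf_\rho(w)\,g_\rho(\chi).\tag{5}$$

Indeed, fix a lift of each of these states to the linear system defining $Q$. Take for $g_\rho(\chi)$ the slacks of its inequalities, together with the constant $1$. Take for $f_\rho(w)$ the multipliers given by Farkas' lemma. We also allow *random tests*, for which $f_\rho(w)$ and $w(\chi)$ denote expectations, so that (5) still holds. Random tests on disjoint pieces are always independent.

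We use three kinds of pieces. Each has a *standard* test and a *standard* colouring.

- A *forward edge* is a heavy edge with a red left end and a blue right end. It has surplus $1$ and cost $k$.
- A *backward edge* is a heavy edge with a blue left end and a red right end. It has surplus $-1$ and cost $0$.
- A *$q$-gadget*, for $q\ge1$, has $q+k-1$ disjoint light edges, all of them cut. It also has $k-1$ blue left nodes, joined by heavy edges to the right ends of all the light edges, and $k-1$ red right nodes, joined by heavy edges to all their left ends. It has order $q+2k-2$, surplus $q$ and cost $q+k-1$.

The weights of a gadget form a test, because the ends of any $k-1$ light edges can be matched to the additional nodes.

A *cell* is a piece with a standard test $w^1$, possibly random, and a standard colouring $\chi^1$ of surplus $0$. Since the surplus is $0$, we can fix a perfect matching of the piece whose edges are monochromatic under $\chi^1$. Let $w^0$ be the test consisting of these edges, all heavy. Let $\chi^0$ be the all-red colouring. Then

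$$w^a(\chi^b)=ab\cdot w^1(\chi^1)\qquad\text{for }a,b\in\{0,1\}.$$

Replacing $w^1$ by $w^0$ is called *rewiring* the cell. Replacing $\chi^1$ by $\chi^0$ is called *repainting* it.

### 3.2 Hiding a cell

A *layout* partitions the nodes of $K_{N,N}$ into a piece called the *foreground*, $m$ copies of a cell $Z_0$ called the *background*, and a piece called the *filler*. The filler is always red. It carries a fixed test, made of the test of a gadget and disjoint heavy edges. It contributes no cost or surplus, but provides the $k-1$ light edges needed for (5). We omit it from the notation.

Choose a set $O\subseteq[m]$ uniformly at random. Independently, choose a uniform permutation $\pi$ of the nodes of $K_{N,N}$ that preserves the two sides. For $z\in\{0,1\}^m$, put

$$(a_i,b_i)=(z_i,0)\ \text{ if }i\in O,\qquad(a_i,b_i)=(0,z_i)\ \text{ if }i\notin O.\tag{6}$$

Let $w$ be a test of the foreground and let $\chi$ be a colouring of it of surplus $1$. Extend them to $w[a]$ and $\chi[b]$ by using $w^{a_i}$ and $\chi^{b_i}$ on the $i$-th background cell. With $z$ uniform, define

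$$\alpha_w=\mathbb E_z\,f_\rho(\pi(w[a])),\qquad\beta_\chi=\mathbb E_z\,g_\rho(\pi(\chi[b])).$$

These are nonnegative functions of $(\rho,\pi,O)$. Given $O$, the vectors $a$ and $b$ are independent, and the background has cost $0$. So (5) gives

$$\sum_\rho\alpha_w\beta_\chi=w(\chi)-\tau\qquad\text{for all }\pi,O.\tag{7}$$

We write $\int$ for $\mathbb E_{\pi,O}\sum_\rho$ and set

$$D(w,\chi;w',\chi')=\int\Big(\sqrt{\alpha_w\beta_\chi}-\sqrt{\alpha_{w'}\beta_{\chi'}}\Big)^2.$$

This is a squared Euclidean distance. Since $\pi$ is uniform, it is unchanged when the same side-preserving permutation of the foreground is applied to all four arguments.

The first lemma is a standard entropy estimate; compare [3, 7].

**Lemma 1.** *Let $\psi_1,\dots,\psi_r:\{0,1\}^n\to\mathbb R_+$ satisfy $\sum_\rho\psi_\rho\le L$ everywhere. Let $\mu=\mathbb E\sum_\rho\psi_\rho(z)$ for uniform $z$. Then*

$$\sum_{i=1}^n\sum_\rho\Big(\sqrt{\mathbb E[\psi_\rho\mid z_i=1]}-\sqrt{\mathbb E[\psi_\rho\mid z_i=0]}\Big)^2\le4\mu\ln\frac{rL}\mu,$$

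*where the right-hand side is $0$ if $\mu=0$. In particular, if $\sum_\rho\psi_\rho$ is the constant $L$, the bound is $4L\ln r$.*

*Proof.* Fix $\rho$ with $\mu_\rho=\mathbb E\psi_\rho>0$. Write the two conditional means for coordinate $i$ as $\mu_\rho(1\pm\delta_i)$. The distribution proportional to $\psi_\rho$ has relative entropy at most $\ln(L/\mu_\rho)$ with respect to the uniform distribution. By subadditivity of entropy and Pinsker's inequality, this relative entropy is at least $\sum_i\delta_i^2/2$. Since $(\sqrt{1+\delta}-\sqrt{1-\delta})^2\le2\delta^2$, the index $\rho$ contributes at most $4\mu_\rho\ln(L/\mu_\rho)$. Summing over $\rho$ and using concavity gives the result. □

**Lemma 2.** *Suppose that the foreground contains a copy $Z$ of $Z_0$, that $w$ is the union of the standard test of $Z$ and a test on the rest, and that $\chi$ is standard on $Z$. Let $w_Z$ and $\chi_Z$ be obtained by rewiring and by repainting $Z$. Then*

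$$D(w_Z,\chi;w,\chi_Z)\le\frac{16\,w_Z(\chi)\ln r}{m+1}.$$

*Proof.* Treat $Z$ as background cell number $m+1$, so that now $O\subseteq[m+1]$ and $z\in\{0,1\}^{m+1}$. For fixed $\pi$ and $O$, let $\psi_\rho(z)$ be the product of $f_\rho$ and $g_\rho$ at the resulting permuted test and colouring. The sum of these functions is the constant $w_Z(\chi)-\tau$.

Apply Lemma 1 and average over $\pi$ and $O$. A permutation of the $m+1$ cells can be absorbed into $\pi$ and $O$, so all the coordinates contribute equally. Splitting the contribution of the last coordinate according to whether $m+1\in O$, we get

$$\tfrac12D(w,\chi_Z;w_Z,\chi_Z)+\tfrac12D(w_Z,\chi;w_Z,\chi_Z)\le\frac{4\,w_Z(\chi)\ln r}{m+1}.$$

The required squared distance is at most twice the sum of these two squared distances. □

### 3.3 An eigenvalue inequality

Let $\Gamma$ be a regular graph of positive degree, and let $T$ be its adjacency matrix divided by the degree. Suppose that all the eigenvalues of $T$ are at least $-\lambda$, where $\frac12\le\lambda\le1$.

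**Lemma 3.** *Let $w$ and $w_Z$ be foreground tests, and let $\chi$ and $\chi_Z$ be foreground colourings of surplus $1$, where $Z$ runs over the nodes of $\Gamma$. Suppose that, for some $C$ and all adjacent $Z,Z'$,*

$$w(\chi)=3C,\qquad w_Z(\chi)=w(\chi_Z)=w_Z(\chi_Z)=2C,\qquad w_Z(\chi_{Z'})=C.\tag{8}$$

*Then, with $Z$ uniform,*

$$\tau\le\Big(2-\frac1\lambda\Big)C+120\,\mathbb E_Z\,D(w_Z,\chi;w,\chi_Z).$$

*Proof.* For vectors $a,b$ indexed by the nodes of $\Gamma$, let $\langle a,b\rangle=\mathbb E_Z\,a_Zb_Z$ and

$$\Phi(a,b)=\langle a,Tb\rangle+\lambda\langle a,b\rangle-\mathbb Ea-\mathbb Eb+\frac1{1+\lambda}.$$

We first show that, for all $a,b\ge0$,

$$\Phi(a,b)\ge-20\,\mathbb E(\sqrt a-\sqrt b)^2.\tag{9}$$

The matrix $S=T+\lambda I$ is positive semidefinite and has norm at most $2$. If $s$ is the constant vector with entries $1/(1+\lambda)$, then

$$\Phi(a,b)=\langle a-s,S(b-s)\rangle\ge-\tfrac14\langle a-b,S(a-b)\rangle\ge-\tfrac12\mathbb E(a-b)^2.$$

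Apply this to the truncated vectors $\tilde a=\min(a,8)$ and $\tilde b=\min(b,8)$. Since $(\tilde a-\tilde b)^2\le32(\sqrt a-\sqrt b)^2$, we obtain $\Phi(\tilde a,\tilde b)\ge-16\,\mathbb E(\sqrt a-\sqrt b)^2$.

The entries of $T$ are nonnegative, so $\langle a,Tb\rangle\ge\langle\tilde a,T\tilde b\rangle$. To prove (9), it remains to check that the scalar function $h(a,b)=\lambda ab-a-b$ satisfies

$$h(a,b)\ge h(\tilde a,\tilde b)-4(\sqrt a-\sqrt b)^2.$$

We may assume that $a\ge b$ and $a>8$. If $b\ge2$, the inequality holds because $h$ is nondecreasing in both variables on $[2,\infty)^2$. If $b<2$, then $\sqrt b\le\sqrt a/2$, and

$$h(a,b)-h(8,b)=(a-8)(\lambda b-1)\ge-a\ge-4(\sqrt a-\sqrt b)^2.$$

This proves (9).

Now take $a_Z=\alpha_{w_Z}/\alpha_w$ and $b_Z=\beta_{\chi_Z}/\beta_\chi$, and multiply (9) by $\alpha_w\beta_\chi$. This clears the denominators, so by continuity the resulting inequality also holds when $\alpha_w\beta_\chi=0$. Apply $\int$. The right-hand side becomes $-20\,\mathbb E_ZD(w_Z,\chi;w,\chi_Z)$. By (7) and (8), the left-hand side becomes

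$$(C-\tau)+(\lambda-2)(2C-\tau)+\frac{3C-\tau}{1+\lambda}=-\frac{\lambda^2}{1+\lambda}\Big(\tau-\Big(2-\frac1\lambda\Big)C\Big).$$

Since $\lambda^2/(1+\lambda)\ge1/6$, the lemma follows. □

## 4 Lower bound for fixed $k$

**Theorem 1.** *Let $k,r\ge2$ be integers and let $0<\varepsilon\le1$. If a relaxation $Q$ of $P_N$ has size less than $r$ and $\tau_k(Q)\ge1+\varepsilon$, then*

$$\ln r\ge\frac{\varepsilon^3N}{3\cdot10^5\,k^2}.$$

*Proof.* Let $\tau=1+\varepsilon$, $q=\lceil2(k-1)/\varepsilon\rceil$ and $C=q+k-1$. Then $C/q\le1+\varepsilon/2$ and $C\le3k/\varepsilon$. It therefore suffices to prove

$$\ln r\ge\frac{\varepsilon N}{30720\,C^2}.\tag{10}$$

This is trivial if $N<16C$, so suppose that $N\ge16C$.

Let the cell $Z_0$ consist of one $q$-gadget and $q$ backward edges. It has order $2C$, surplus $0$ and cost $C$. Let the foreground consist of three $q$-gadgets and $3q-1$ backward edges, with the standard test $w$ and colouring $\chi$. It has order $6C-1$, surplus $1$ and cost $3C$. Take $m=\lfloor N/(2C)\rfloor-4$ background cells. The filler has order at least $2C$, which leaves room for a $q$-gadget, and $m+1\ge N/(4C)$.

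The nodes of $\Gamma$ are the choices $Z$ of one gadget and $q$ backward edges in the foreground. Two choices are adjacent if they are disjoint. Identify each $Z$ with $Z_0$, and let $w_Z$ and $\chi_Z$ be obtained by rewiring and by repainting $Z$. Rewiring $Z$, repainting it, or doing both lowers the cost by $C$. Changes in disjoint cells add up. Hence (8) holds.

The graph $\Gamma$ is the tensor product of a triangle and the Kneser graph on the $q$-subsets of a $(3q-1)$-set. The normalized eigenvalues of the triangle are $1$ and $-\frac12$. Those of the Kneser graph are [14]

$$(-1)^j\binom{2q-1-j}{q-j}\Big/\binom{2q-1}{q},\qquad j=0,\dots,q.$$

For $j\ge1$, they have absolute value at most $\lambda=q/(2q-1)$, which lies in $[\frac12,1]$. So all the eigenvalues of $T$ are at least $-\lambda$. Moreover $2-1/\lambda=1/q$. Lemmas 2 and 3 give

$$1+\varepsilon\le\frac Cq+120\cdot\frac{32\,C\ln r}{m+1}\le1+\frac\varepsilon2+\frac{15360\,C^2\ln r}N,$$

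which is (10). □

The threshold $1+\varepsilon$ cannot be lowered to $1$, since $Q_0$ has size $O(N^2)$. The order of the exponent is also optimal.

**Corollary 1.** *For fixed $k\ge2$, the least size of a relaxation of $P_N$ that satisfies all the $k$-multiple matching inequalities is $2^{\Theta(N)}$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, consider the subgraph of $K_{N,N}$ selected by a solution. By Hall's theorem, some set of $d$ left nodes has all its neighbours in a set of $d-1$ right nodes. Colouring exactly these nodes red gives a colouring of surplus $1$ that cuts no selected edge.

Thus $P_N$ is the convex hull of at most $4^N$ integral polytopes, one for each colouring of surplus $1$. Each is defined by (1) and the equations $x_{E^t_{ij}}=0$ for the cut edges. By [2], $P_N$ itself has size $O(N^24^N)$. □

Theorem 1 can also be stated for set covering. Let $\mathcal C_N$ be the set of incidence vectors of the edge sets of $K_{N,N}$ that meet every perfect matching. Its linear relaxation is

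$$Y_N=\{y\in[0,1]^{N\times N}:y(M)\ge1\text{ for all perfect matchings }M\}.$$

As in Proposition 1, $Y_N$ has size $O(N^2)$. Let $Y_N'$ be its first Chvátal–Gomory closure.

An inequality $cy\ge\delta$ with $c\ge0$ and $\delta>0$ has *pitch* at most $p$ if any $p$ of its nonzero coefficients add up to at least $\delta$. If it is valid for $\mathcal C_N$, its support contains a perfect matching. So $Y_N$ satisfies all the valid inequalities of pitch one.

**Corollary 2.** *Fix $0<\varepsilon\le1$. A polyhedron $Y\supseteq\mathcal C_N$ has size $2^{\Omega(N)}$ if one of the following conditions holds:*

*1) $Y$ satisfies all the inequalities of pitch at most two that are valid for $\mathcal C_N$;*

*2) $\inf_Ycy\ge\frac{1+\varepsilon}2\min_{Y_N'}cy$ for every $c\ge0$.*

*Proof.* Let $k=2$ and let $w$ be a test with $\ell$ light edges. The inequality $wy\ge2$ has pitch at most two. We claim that it is valid for $Y_N'$.

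If $\ell\le1$, the heavy edges contain a perfect matching and the claim is clear. Otherwise, for each light edge choose a perfect matching that avoids it in the support of $w$. In the sum of the $\ell$ corresponding inequalities, light edges have coefficient at most $\ell-1$ and heavy edges at most $\ell\le2(\ell-1)$. So $wy\ge\ell/(\ell-1)>1$ on $Y_N$, and rounding proves the claim.

In both cases, $Q=\{x:(y_{ij})\in Y\}$ is therefore a relaxation of $P_N$ with $\tau_2(Q)\ge1+\varepsilon$. Its size is at most that of $Y$, and Theorem 1 applies. □

By [11, Theorem 4], a monotone formula of size $s$ defining $\mathcal C_N$ yields a polyhedron of size $O(N^2s^2)$ that satisfies condition 1). So Corollary 2 also implies the exponential lower bound of Raz and Wigderson [16] on monotone formulas for bipartite perfect matching. It is noted in [11] that the polyhedral argument given there does not reach the bipartite case.

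## 5 Lower bound for large $k$

Theorem 1 gives nothing once $k$ exceeds $\sqrt N$. The reason is that its cells have order and cost at least $k$, so the error in Lemma 2 is of order at least $k^2\ln r/N$. To go further, we apply Lemmas 2 and 3 to cells of order $2$. Large cells enter only in a second step, where we can afford to lose a constant factor.

**Theorem 2.** *Let $k,r\ge2$ be integers with $N\ge2000\,k\ln(4kr)$. Every relaxation $Q$ of $P_N$ of size less than $r$ satisfies $\tau_k(Q)\le16000\ln r$.*

*Proof.* We may assume that $\tau_k(Q)\ge0$. Let $0\le\tau\le\tau_k(Q)$. We use the following pieces.

- A *small cell* consists of a forward edge and a backward edge. This is our cell $Z_0$.
- A *triple* consists of a forward edge $h$ and two backward edges $e_1,e_2$. Its standard colouring has surplus $-1$. For $j=1,2$, let $t_j$ be the test obtained from the standard one by rewiring the small cell $h\cup e_j$. Both tests have cost $0$.
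- A *large cell* consists of a $k$-gadget and $k$ triples, with their standard colourings. Its standard test is random: it is standard on the gadget, and equals $t_1$ or $t_2$ on each triple, uniformly and independently. It has order $6k-2$, surplus $0$ and cost $2k-1$.

The foreground consists of a *core* and $p=\lfloor N/(12k)\rfloor$ large cells. The core has three forward edges $h_1,h_2,h_3$ and two backward edges $e_1,e_2$. The background has $m=\lfloor N/8\rfloor$ small cells. The filler has order at least $N/4-5$, which leaves room for a $k$-gadget. The hypothesis gives

$$p\ge160\ln(4kr).\tag{11}$$

For $\xi,\eta\in\{0,1\}^p$, let the test $w^\xi$ and the colouring $\chi^\eta$ be standard on the core, and equal to $w^{\xi_l}$ and $\chi^{\eta_l}$ on the $l$-th large cell. Let $w^\xi_{ij}$ and $\chi^\eta_{ij}$ be obtained from them by rewiring and by repainting $h_i\cup e_j$. Define

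$$\Delta(\xi,\eta)=D(w^\xi_{11},\chi^\eta;w^\xi_{12},\chi^\eta).$$

We bound $\tau$ in terms of $\Delta$ when $\xi\cdot\eta=0$. We then show that $\Delta$ is small when $\xi\cdot\eta=1$, and finally compare the two cases.

*Claim 1. If $\xi\cdot\eta=0$, then $\tau\le240(\Delta(\xi,\eta)+\ln r)$.*

The large cells have cost $0$, and we omit the superscripts. Apply Lemma 3 to the triangle on $\{1,2,3\}$, with $\lambda=\frac12$, $C=k$, the tests $w_{i1}$ and the colourings $\chi_{i2}$.

The only value in (8) that is not immediate is $w_{i1}(\chi_{i2})$. The right ends of $h_i$ and $e_1$ are both red under $\chi_{i2}$, so neither rewired edge is cut. Only the other two forward edges are cut, and the cost is $2k$ as required. Therefore

$$\tau\le120\,\mathbb E_iD(w_{i1},\chi;w,\chi_{i2})\le240\,\mathbb E_i\big[D(w_{i1},\chi;w_{i2},\chi)+D(w_{i2},\chi;w,\chi_{i2})\big].$$

By symmetry of the forward edges, the first term equals $\Delta(\xi,\eta)$. By Lemma 2, the second is at most $32k\ln r/(m+1)\le256k\ln r/N\le\ln r$.

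*Claim 2. If $\xi\cdot\eta=1$, then $\Delta(\xi,\eta)\le16\ln r$.*

Let $l$ be the index with $\xi_l=\eta_l=1$. The $k$ triples of the $l$-th large cell and the triple $h_1\cup e_1\cup e_2$ all have their standard colouring. For $z\in\{1,2\}^{k+1}$, let $w_z$ be the test that equals $t_{z_i}$ on the $i$-th of these triples and agrees with $w^\xi$ elsewhere. Its cost under $\chi^\eta$ is $2k+(2k-1)$.

For fixed $\pi$ and $O$, the functions $\psi_\rho(z)=\alpha_{w_z}\beta_{\chi^\eta}$ thus have constant sum $4k-1-\tau\le4k$. Apply Lemma 1 and average over $\pi$ and $O$. A permutation of the $k+1$ triples can be absorbed into $\pi$, so each coordinate contributes at most $16k\ln r/(k+1)$.

If the coordinate of $h_1\cup e_1\cup e_2$ is fixed to $j$ and the others are uniform, then $w_z$ is distributed as $w^\xi_{1j}$. Hence this coordinate contributes exactly $\Delta(\xi,\eta)$, which proves the claim.

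Now choose $O'\subseteq[p]$ and $z\in\{0,1\}^p$ uniformly, and define $(\xi,\eta)$ from them as in (6). Then $\xi\cdot\eta=0$. Let $\mu=\mathbb E\,\Delta(\xi,\eta)$.

*Claim 3. $\mu\le64\ln r$.*

This is a version of Razborov's corruption argument [17]; see also [3, 6]. We have $\Delta(\xi,\eta)=\int A(\xi)B(\eta)$, where

$$A(\xi)=\Big(\sqrt{\alpha_{w^\xi_{11}}}-\sqrt{\alpha_{w^\xi_{12}}}\Big)^2,\qquad B(\eta)=\beta_{\chi^\eta}.$$

Since $A(\xi)\le\alpha_{w^\xi_{11}}+\alpha_{w^\xi_{12}}$, equation (7) gives $\sum_\rho A(\xi)B(\eta)\le4k$ whenever $\xi\cdot\eta=0$.

Fix $\rho,\pi,O,O'$ and an index $l\in[p]$. For $s\in\{0,1\}$, let $A_s$ be the mean over $z$ of $A(\xi)$ with $\xi_l$ replaced by $s$. Define $B_s$ in the same way. These numbers do not depend on whether $l\in O'$. Put

$$R_{ss'}=\sqrt{A_sB_{s'}},\qquad d_1=|R_{10}-R_{00}|,\qquad d_2=|R_{01}-R_{00}|.$$

Write $\int'$ for $\mathbb E_{O',l}\int$, with $l$ uniform. Since $\xi$ and $\eta$ are independent given $O'$, we have

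$$\mu={\int}'\Big(\tfrac12R_{00}^2+\tfrac14R_{10}^2+\tfrac14R_{01}^2\Big).\tag{12}$$

For the same reason, $\int'R_{11}^2$ is an average of values of $\Delta$ at pairs with $\xi\cdot\eta=1$. By Claim 2, it is at most $16\ln r$.

For fixed $\pi,O,O'$, apply Lemma 1 to $\psi_\rho(z)=A(\xi)B(\eta)$ with $L=4k$. Coordinate $l$ contributes $\sum_\rho d_1^2$ if $l\in O'$, and $\sum_\rho d_2^2$ otherwise. Averaging, and using the concavity of $u\mapsto u\ln(4kr/u)$, we get

$${\int}'(d_1^2+d_2^2)\le\frac{8\mu}p\ln\frac{4kr}\mu.\tag{13}$$

We have $R_{00}R_{11}=R_{10}R_{01}$, and $uv\ge1-|1-u|-|1-v|$ for all $u,v\ge0$. Taking $u=R_{10}/R_{00}$ and $v=R_{01}/R_{00}$ gives $R_{00}\le R_{11}+d_1+d_2$. This is also true if $R_{00}=0$. By the Cauchy–Schwarz inequality, each of $R_{00},R_{10},R_{01}$ is then at most $R_{11}+\sqrt{5(d_1^2+d_2^2)}$. Its square is at most $2R_{11}^2+10(d_1^2+d_2^2)$. So (12) and (13) yield

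$$\mu\le32\ln r+\frac{80\mu}p\ln\frac{4kr}\mu.$$

If $\mu\ge1$, the last term is at most $\mu/2$ by (11), and the claim follows. If $\mu<1$, the claim is trivial.

Averaging Claim 1 and applying Claim 3, we conclude that $\tau\le240\cdot65\ln r\le16000\ln r$. □

The *integrality gap* of a relaxation $Q$ of $P_N$ is the least $g\ge1$ such that $\inf_Qcy\ge\frac1g\min_{P_N}cy$ for all $c\in\mathbb R_+^{\mathcal E}$. It is infinite if there is no such $g$. False edges lie in no perfect matching of our system, so every solution extends to a singular state. Thus $\min_{P_N}cy$ is the cost of a cheapest singular state.

**Corollary 3.** *The relaxation $Q_0$ of $P_N$ has size $O(N^2)$ and integrality gap at most $N$. For $r\ge N$, every relaxation of $P_N$ of size less than $r$ has integrality gap $\Omega(N/\ln^2r)$.*

*Proof.* Given $x\in Q_0$, make $c_{ij}$ true exactly when $y_{ij}<1/N$. By (2), this state is singular. If $c_{ij}$ is false, then $y_{ij}\ge1/N$. If it is true, then (1) gives $y_{E^f_{ij}}\ge1-y_{ij}\ge1/N$. So the state costs at most $N\,cy$.

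For the lower bound, let $k=\lfloor N/(4000\ln r)\rfloor$. If $k<2$, then $N/\ln^2r$ is bounded and there is nothing to prove. Otherwise $4k\le N\le r$, so $\ln(4kr)\le2\ln r$ and Theorem 2 applies. Since the inequalities (4) are valid for $P_N$, a relaxation $Q$ of gap $g$ has $\tau_k(Q)\ge k/g$. Hence $g\ge k/(16000\ln r)$. □

## 6 Concluding remarks

The matching and close matching inequalities of [12] are implied by a linear program of polynomial size. For fixed $k\ge2$, implying the $k$-multiple matching inequalities can require size $2^{\Omega(\sqrt n)}$, where $n$ is the number of conditional equations. This remains true when their right-hand side is lowered from $k$ to any fixed number greater than $1$.

These bounds concern a single linear program that must serve all the inequalities, or all the cost vectors, of a given system. They do not bound the running time of an algorithm that generates cuts for one objective, such as the Branch-and-Cut algorithm of [12]. Indeed, finding some singular state of our system is trivial. We do not know whether the bounds extend to semidefinite relaxations, or whether the factor $\ln^2r$ in Corollary 3 can be reduced.
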